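# A Gauss–Markov Theorem for Uniform Confidence Bands over Symmetric Convex Classes

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $Y_i=m(x_i)+\varepsilon_i$, where the design is fixed and $m$ lies in a symmetric convex class. Suppose that the error vector is known only to have mean zero and to satisfy given even convex moment inequalities, such as a covariance bound or a sub-Gaussian bound. We show that, at every sample size and level, any non-randomized confidence band can be replaced by a band around a linear smoother with at most twice the maximal width. The factor two cannot be lowered. For uncorrelated errors with a known variance bound, we find the minimax width exactly in linear models, and with its sharp asymptotic constant for periodic Sobolev classes on an equispaced design. We also treat Lipschitz classes and the choice of the amount of smoothing. Mutual independence is not a condition of the above type, and the main theorem fails for it.

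*Key words:* non-parametric regression, confidence bands, Chebyshev inequality, minimax width, optimal recovery.

## 1. Introduction

Let $Y_1,\dots,Y_n$ be responses at fixed points $x_1,\dots,x_n$, with

$$Y_i=m(x_i)+\varepsilon_i,\qquad E\varepsilon_i=0 .$$

We ask how narrow a uniform confidence band for $m$ can be if its level must hold, at the given $n$, on the strength of moment bounds alone.

Bjerve, Doksum & Yandell (1985) obtained finite sample bands for independent errors by applying the inequalities of Kolmogorov and Chebyshev to a moving average. For Lipschitz $m$ and equispaced design, their widths are at best of order $n^{-1/4}$, whereas normal theory gives $(\log n/n)^{1/3}$. One might blame the linear smoother or the crude inequality. Our main result is that, when $m$ ranges over a symmetric convex class and the errors are restricted only by even convex moment inequalities, *a suitable linear smoother and one application of Markov's inequality come within a factor two of every non-randomized band*. The design, the class and the inequalities are otherwise arbitrary.

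For one linear functional and normal errors, near-optimality of linear intervals is due to Donoho (1994a); see also Armstrong & Kolesár (2018). Sharp uniform-norm constants for Hölder classes with normal errors were found by Korostelev (1993) and Donoho (1994b). Neykov (2023) determined the normal minimax rate over bounded convex sets for Euclidean loss. The closest general results that we know are those of Juditsky & Nemirovski (2018, 2020). They treat linear and polyhedral estimates under covariance or sub-Gaussian bounds. They prove near-optimality against a normal error law, up to logarithmic factors, when the class and the loss have a special semidefinite description. We compare with the whole moment class instead, and need neither the logarithms nor the description.

Two classical tools are used: the duality behind sharp Chebyshev inequalities (Marshall & Olkin, 1960; Isii, 1962), and Smolyak's lemma on optimal recovery, in the form of Marchuk & Osipenko (1975). The step joining them is that an arbitrary band yields a Chebyshev inequality.

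Section 2 gives the model and these two tools. The main theorem is in section 3. Uncorrelated errors are treated in sections 4 and 5, which give the exact minimax width for linear models and the sharp constant for periodic Sobolev classes. Section 6 concerns Lipschitz functions and consistency, and section 7 the role of independence. The amount of smoothing is chosen in section 8, and section 9 gives a numerical comparison.

## 2. Preliminaries

Let $\mathcal M$ be a non-empty convex class of functions with $\mathcal M=-\mathcal M$. Write $\mathbf m=(m(x_1),\dots,m(x_n))$. The quantities to be covered are linear functionals $\ell_t(m)$, $t\in T$, and we put

$$\|m\|=\sup_t|\ell_t(m)| .$$

Unless otherwise stated, these are the values $m(x)$. Local averages, derivatives and weighted values are also allowed. Euclidean length is written $|u|$, and symmetric matrices are ordered as quadratic forms.

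Let $\Phi$ be a non-empty family of even convex functions $\varphi:\mathbb R^n\to[0,\infty)$, with $\varphi(0)=0$ and $\sup_{\varphi\in\Phi}\varphi(y)<\infty$ for each $y$. The model is

$$Y=\mathbf m+\varepsilon,\qquad m\in\mathcal M,\qquad E\varepsilon=0,\qquad E\varphi(\varepsilon)\le1\quad\text{for all }\varphi\in\Phi. \tag{2.1}$$

Let $\mathcal P$ be the set of all error laws satisfying (2.1). The principal example is

$$E\psi\Big(\sum_i u_i\varepsilon_i/\sigma_i\Big)\le1\quad\text{whenever }|u|=1, \tag{2.2}$$

where $\psi$ is even and convex, $\psi(0)=0$, and the $\sigma_i>0$ are given. The choice $\psi(z)=\exp(z^2)-1$ gives sub-Gaussian errors. The choice $\psi(z)=z^2$, $\sigma_i=\sigma$ gives

$$\operatorname{Cov}(\varepsilon)\le\sigma^2I. \tag{2.3}$$

Fix $0<\alpha<1$. A *band* assigns closed intervals $I_t(y)$, $t\in T$, to each $y\in\mathbb R^n$, without randomization. It has level $1-\alpha$ if

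$$P\{\ell_t(m)\in I_t(Y)\text{ for all }t\}\ge1-\alpha\qquad\text{for all }m\in\mathcal M,\ P\in\mathcal P,$$

with inner probability where necessary. Its *half-width* is half the supremum of the lengths of $I_t(\mathbf m)$ over $t\in T$ and $m\in\mathcal M$. A *linear band* has the form $a_t\cdot Y\pm w$. Let $w^*$ and $w^L$ be the infima of the half-widths of all bands, and of all linear bands, of level $1-\alpha$.

Since $\varepsilon=0$ is allowed, the half-width is at most the worst case expected half-width, or any worst case quantile of it. The bands we construct obey their width bounds for every $y$. Our results therefore hold for these other criteria too.

Requiring equality in (2.3) admits no further bands. Indeed, any law satisfying (2.3) acquires covariance $\sigma^2I$ when mixed with a suitable normal law of arbitrarily small weight. Thus (2.3) amounts to the Gauss–Markov assumption.

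Let $\bar\Phi$ be the closed convex hull of $\Phi$ under locally uniform convergence. The envelope of $\Phi$ is finite and convex, hence locally bounded. The members of $\bar\Phi$ are therefore locally equi-Lipschitz, and $\bar\Phi$ is compact. By Fatou's lemma and Markov's inequality,

$$P\{\varphi(\varepsilon)<1/\alpha\}\ge1-\alpha\qquad\text{for all }\varphi\in\bar\Phi,\ P\in\mathcal P. \tag{2.4}$$

**Lemma 1**

*Let $S=-S\subset\mathbb R^n$. If $P(S)\le\alpha$ for every finitely supported $P\in\mathcal P$, then some $\varphi\in\bar\Phi$ satisfies $\varphi\ge1/\alpha$ on $S$.*

*Proof.* Take $v_1,\dots,v_J\in S$, a probability vector $(q_j)$, and $p\in(\alpha,1)$. Put mass $pq_j/2$ at each of $\pm v_j$ and mass $1-p$ at zero. This law has mean zero and gives $S$ probability above $\alpha$, so it is not in $\mathcal P$. Hence $\sum q_j\varphi(v_j)>1/p$ for some $\varphi\in\Phi$. Letting $p\downarrow\alpha$ gives

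$$\min_q\max_{\varphi\in\bar\Phi}\sum_jq_j\varphi(v_j)\ge1/\alpha .$$

The vectors $(\varphi(v_j))_{j\le J}$ form a compact convex set. By the minimax theorem, one $\varphi\in\bar\Phi$ has $\varphi(v_j)\ge1/\alpha$ for all $j$. Thus the closed sets $\{\varphi:\varphi(v)\ge1/\alpha\}$, $v\in S$, have the finite intersection property, and compactness completes the proof. ∎

**Lemma 2**

*Let $C\subset\mathbb R^n$ be an open symmetric convex neighbourhood of zero, and let $\ell$ be linear. Suppose that $|\ell(m)|\le w<\infty$ whenever $m\in\mathcal M$ and $\mathbf m\in C$. Then for some $a\in\mathbb R^n$,*

$$|\ell(m)-a\cdot(\mathbf m+z)|\le w\qquad\text{for all }m\in\mathcal M,\ z\in C.$$

*Proof.* On the open symmetric convex set of all sums $\mathbf m+z$, define

$$h(y)=\sup\{\ell(m):m\in\mathcal M,\ y-\mathbf m\in C\}.$$

This function is concave. It is finite, because $h>-\infty$ and $h(y)+h(-y)\le2h(0)\le2w$. If $a$ is a supergradient at zero, then

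$$\ell(m)\le h(\mathbf m+z)\le w+a\cdot(\mathbf m+z).$$

Changing the signs of $m$ and $z$ gives the other inequality. ∎

## 3. Linear bands are optimal within a factor two

For $\varphi\in\bar\Phi$ define

$$\Omega(\varphi)=\sup\{\|m\|:m\in\mathcal M,\ \varphi(\mathbf m)<1/\alpha\},\qquad \Omega=\inf_{\varphi\in\bar\Phi}\Omega(\varphi).$$

**Theorem 1**

*Assume (2.1). If there is a band of level $1-\alpha$ and half-width $w<\infty$, then there is a linear band of level $1-\alpha$ and half-width $2w$. Moreover,*

$$\Omega/2\le w^*\le w^L\le\Omega. \tag{3.1}$$

*For no $\alpha$ can the constant in $w^L\le2w^*$ be lowered, even under (2.3).*

*Proof.* Given the band, let

$$S=\{\mathbf m:m\in\mathcal M,\ \|m\|>2w\}.$$

Since zero errors are allowed, the band computed at $y=\mathbf m$ covers $m$. Its intervals there have length at most $2w$. Hence at any $y\in S$ the band fails to cover the zero function. When the true function is zero we have $Y=\varepsilon$, so

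$$P(S)\le\alpha\qquad\text{for every finitely supported }P\in\mathcal P. \tag{3.2}$$

Lemma 1 now gives $\varphi\in\bar\Phi$ with $\Omega(\varphi)\le2w$.

Next take any $\varphi\in\bar\Phi$ with $\Omega(\varphi)<\infty$. Apply Lemma 2 to each $\ell_t$, with $C=\{\varphi<1/\alpha\}$. On the single event $\varepsilon\in C$, the resulting weights satisfy

$$|a_t\cdot Y-\ell_t(m)|\le\Omega(\varphi)\qquad\text{for all }t.$$

With (2.4), this proves the first assertion and (3.1).

For sharpness assume (2.3) with $\sigma=1$. Put $s=(n/\alpha)^{1/2}$, fix $K>1$, and let

$$\mathcal M=\Big\{m\in\mathbb R^n:\sum|m_i|\le Ks\Big\},\qquad \ell_i(m)=m_i.$$

Consider a valid linear band with half-width $w\le s$, and let $\mathbf e_i$ be the $i$th unit vector. Taking $m=Ks\,\mathbf e_i$ and zero errors shows that $a_i\cdot\mathbf e_i\ge1-1/K$. Now take $m=0$ and $p\in(\alpha,1)$. Let $\varepsilon$ equal each of $\pm(n/p)^{1/2}\mathbf e_i$ with probability $p/(2n)$, and zero otherwise. This law satisfies (2.3) and forces $w\ge(1-1/K)(n/p)^{1/2}$. Hence $w^L\ge(1-1/K)s$.

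On the other hand, fix $\eta>0$. At most $K/\eta$ coordinates have $|m_i|>\eta s$. Consider the event that $|\varepsilon_i|\le\eta s$ at these coordinates and $|\varepsilon_i|\le(1+\eta)s$ at all coordinates. By Chebyshev's inequality it fails with probability at most

$$\alpha(1+\eta)^{-2}+K\eta^{-3}s^{-2},$$

which is below $\alpha$ for large $n$. On this event, each $i$ satisfies either $|m_i-Y_i|\le\eta s$, or both $|m_i|\le\eta s$ and $|Y_i|\le(1+2\eta)s$. Given $Y_i$, this confines $m_i$ to an interval of length $(1+4\eta)s$. Thus $w^*\le(1+4\eta)s/2$ for large $n$. Since $K$ and $\eta$ are arbitrary, the result follows. ∎

By the Hahn–Banach theorem, every seminorm has the form $\|\cdot\|$, so the theorem also applies to confidence balls. A ball gives a band. Conversely, let $\hat m$ be any member of $\mathcal M$ with $\varphi(Y-\hat{\mathbf m})<1/\alpha$. On the event in (2.4), convexity gives $\|(\hat m-m)/2\|\le\Omega(\varphi)$. The minimax radius therefore lies between $w^*$ and $4w^*$.

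For sub-Gaussian errors the answer can be expressed through a standard normal vector $G$. Let

$$\Gamma=\inf_{(a_t)}\Big\{\sup_{m,t}|\ell_t(m)-a_t\cdot\mathbf m|+\sigma E\sup_t|a_t\cdot G|+\sigma\{\log(1/\alpha)\}^{1/2}\sup_t|a_t|\Big\}.$$

**Corollary 1**

*Let the moment conditions be (2.2) with $\psi(z)=\exp(z^2)-1$ and $\sigma_i=\sigma$, and let $\alpha\le1/2$. Then $c_1\Gamma\le w^*\le c_2\Gamma$, with absolute constants $c_1,c_2>0$.*

*Proof.* The sub-Gaussian comparison theorem (Talagrand, 1987; Vershynin, 2018, section 8.6) states that, with probability at least $1-\alpha$, $\sup_t|a_t\cdot\varepsilon|$ is at most an absolute multiple of the sum of the last two terms in $\Gamma$. This gives the upper bound.

Conversely, take a valid linear band of half-width $w$. Zero errors show that the first term is at most $w$. The law of $\sigma G/2$ belongs to $\mathcal P$, so

$$P\Big(\sigma\sup_t|a_t\cdot G|>2w\Big)\le\alpha.$$

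Considering one $t$ at a time bounds the third term by a multiple of $w$. By normal concentration, the mean of $\sup_t|a_t\cdot G|$ exceeds its median by at most a multiple of $\sup_t|a_t|$. This bounds the second term. Now use $w^L\le2w^*$. ∎

## 4. Exact minimax bands for linear models

For uncorrelated errors and a linear model, the factor two disappears. Let $\mathcal M$ be a linear space and $\mathcal V=\{\mathbf m:m\in\mathcal M\}$. Assume that $\ell_t(m)=a_t\cdot\mathbf m$, with $a_t\in\mathcal V$ and $\sup_t|a_t|<\infty$. Then $a_t\cdot Y$ is the least squares estimate. Put

$$\kappa^2=\min\{\operatorname{tr}Q:\ Q\ge a_ta_t'\text{ for all }t\}.$$

Quantities of this kind occur in the Chebyshev inequality of Olkin & Pratt (1958) and, as factorization norms, in Edmonds, Nikolov & Ullman (2020). The point below is optimality among all bands, without linearity, unbiasedness or equivariance.

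**Theorem 2**

*In this linear model, under (2.3), the band $a_t\cdot Y\pm\sigma\kappa\alpha^{-1/2}$ has level $1-\alpha$, and*

$$w^*=w^L=\sigma\kappa\alpha^{-1/2}.$$

*Proof.* Validity follows from $\sup_t(a_t\cdot\varepsilon)^2\le\varepsilon'Q\varepsilon$ and Markov's inequality.

Take any valid band with half-width at most $w$, where $0<w<\infty$, and let

$$S=\Big\{v\in\mathcal V:\sup_t|a_t\cdot v|>w\Big\}.$$

We claim that (3.2) holds for this larger set. Let $v_1,\dots,v_J$ be the atoms in $S$ of a finitely supported $P\in\mathcal P$, with masses $p_j$. Then $\sum p_jv_jv_j'\le\sigma^2I$.

Identify $m$ with $\theta=\mathbf m$. At any $y\in\mathcal V$ the band covers $y$, and it cannot cover both $\theta$ and $\theta+2v_j$. Fix a positive integer $K$. Let $s_j^\pm(\theta)$ be the least positive multiple $s$ of $1/K$ for which the band at $\theta\pm sv_j$ misses $\theta$. Then $s_j^\pm\le2$. At $\theta+\{s_j^+(\theta)-1/K\}v_j$ the band covers $\theta$, and so misses $\theta+2v_j$. Therefore

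$$s_j^+(\theta)+s_j^-(\theta+2v_j)\le2+1/K. \tag{4.1}$$

Let $\theta=2\sum k_jv_j$, with $k_1,\dots,k_J$ independent and uniform on $\{1,\dots,K\}$. Shifting $k_j$ by one changes $Es_j^-$ by at most $2/K$. Hence (4.1) gives $E(s_j^++s_j^-)\le2+3/K$. By the arithmetic–geometric mean inequality and Jensen's inequality,

$$E(s_j^+s_j^-)^{-1}\ge4\{E(s_j^++s_j^-)\}^{-2}\ge(1+2/K)^{-2}.$$

Consequently, for some fixed $\theta$,

$$q:=\sum_j\frac{p_j}{s_j^+s_j^-}\ge(1+2/K)^{-2}P(S).$$

For this $\theta$, let the error take the value $\pm s_j^\pm v_j$ with probability

$$\frac{p_j}{s_j^\pm(s_j^++s_j^-)\max(1,q)},$$

and let it be zero otherwise. Its mean is zero, and its covariance is $\sum p_jv_jv_j'/\max(1,q)\le\sigma^2I$. The band misses $\theta$ with probability $\min(q,1)$, so $q\le\alpha$. Letting $K\to\infty$ proves the claim.

Here $\bar\Phi$ consists of the forms $y'Ry/\sigma^2$ with $R\ge0$ and $\operatorname{tr}R=1$. By Lemma 1 and homogeneity, one such $R$ satisfies

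$$(a_t\cdot v)^2\le\alpha w^2\sigma^{-2}v'Rv\qquad\text{for all }t\text{ and all }v\in\mathcal V.$$

Let $\Pi$ be the orthogonal projection on $\mathcal V$. Then $Q=\alpha w^2\sigma^{-2}\Pi R\Pi$ is admissible in the definition of $\kappa$, so $\kappa^2\le\alpha w^2/\sigma^2$. ∎

Now consider the target of Bjerve, Doksum & Yandell, namely the expected moving averages

$$\{m(x_{i+1})+\dots+m(x_{i+k})\}/k,\qquad i=0,\dots,n-k,$$

with distinct design points and no restriction on $m$. Put

$$\Lambda=\frac1n\Big\{k+\sum_{\nu=1}^{n-1}\Big|\frac{\sin(\pi k\nu/n)}{\sin(\pi\nu/n)}\Big|\Big\}.$$

**Corollary 2**

*For this target, under (2.3), a band centred at the simple moving average is exactly minimax, and*

$$\{1-(k/n)^{1/2}\}\frac{\sigma\Lambda}{k}\Big(\frac n\alpha\Big)^{1/2}\le w^*\le\frac{\sigma\Lambda}{k}\Big(\frac n\alpha\Big)^{1/2}. \tag{4.2}$$

*If $k\to\infty$ and $k/n\to0$, then $w^*\sim(4/\pi^2)\,\sigma(n/\alpha)^{1/2}k^{-1}\log k$.*

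*Proof.* Add the $k-1$ windows that wrap around from $n$ to $1$. The weight vectors then form a circulant matrix whose eigenvalues have moduli $d_\nu$ with sum $D=n\Lambda/k$. Write

$$\hat y_\nu=n^{-1}\sum_jy_je^{-2\pi\mathrm i\nu j/n}.$$

Every row $a$ satisfies

$$(a\cdot y)^2\le\Big(\sum d_\nu|\hat y_\nu|\Big)^2\le D\sum d_\nu|\hat y_\nu|^2.$$

The last form has trace $D^2/n$, so $\kappa\le Dn^{-1/2}$.

If the $r$ rows $a$ of a matrix all satisfy $aa'\le Q$, the matrix equals $BQ^{1/2}$, where the rows of $B$ have length at most one. Its trace norm is then at most $(r\operatorname{tr}Q)^{1/2}$. Applying this separately to the original and the added windows gives

$$D\le n^{1/2}\kappa+k^{1/2}Dn^{-1/2}.$$

This proves (4.2). Finally, $\Lambda$ is a Riemann sum for the Lebesgue constant

$$\int_0^1\Big|\frac{\sin\pi kx}{\sin\pi x}\Big|\,dx\sim\frac4{\pi^2}\log k.$$

The integrand has variation $O(k\log k)$, so the error of the sum is $o(\log k)$. ∎

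## 5. The sharp constant for Sobolev classes

Let $x_j=j/n$ and $\beta>1/2$. Let $\mathcal M$ consist of the real functions

$$m(x)=\sum_{\nu\in\mathbb Z}m_\nu e^{2\pi\mathrm i\nu x},\qquad\sum|\nu|^{2\beta}|m_\nu|^2\le L^2.$$

The band is to cover $m(x)$ for all $x\in[0,1]$.

**Theorem 3**

*For this class, under (2.3), as $n\to\infty$ with $\alpha,\beta,L,\sigma$ fixed,*

$$w^*\sim\frac{2\beta}{2\beta-1}\Big\{\frac{(4\beta^2-1)L^2}{8\beta}\Big\}^{1/(2\beta+1)}\Big(\frac{\sigma^2}{n\alpha}\Big)^{(2\beta-1)/(4\beta+2)}.$$

The extremal function and weights below are those of deterministic recovery from inaccurate Fourier coefficients; see Magaril-Il'yaev & Osipenko (2002). The minimax half-width is only half of that recovery error. We attain it by a non-linear band, using the fact that a large bias and a large random error are unlikely to occur at the same point.

*Proof.* Put

$$\delta=\frac{\sigma}{(n\alpha)^{1/2}},\qquad\gamma_1=\frac{8\beta}{4\beta^2-1},\qquad\gamma_2=\frac{4\beta}{2\beta+1}.$$

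Define $W$ by $L^2=\gamma_1\delta^2W^{2\beta+1}$, and let $\rho=\delta W$ and $U=W^{5/4}$. Then $\rho$ is a constant multiple of $W^{1/2-\beta}$, and $U=o(n)$. Since $\gamma_1+\gamma_2=4\beta/(2\beta-1)$, we must show that $2w^*\sim(\gamma_1+\gamma_2)\rho$. Fix $\eta\in(0,1)$.

*Lower bound.* Let $g$ have Fourier coefficients

$$g_\nu=(1-\eta)\delta\min(1,|W/\nu|^{2\beta}),\qquad|\nu|\le U,$$

and no others. Riemann sums give

$$\sum|\nu|^{2\beta}g_\nu^2\to(1-\eta)^2L^2,\qquad g(0)\sim(1-\eta)(\gamma_1+\gamma_2)\rho.$$

Thus all translates of $\pm g$ lie in $\mathcal M$ for large $n$.

Let $p=\min\{1,\alpha(1-\eta)^{-2}\}$, so that $p>\alpha$. With probability $p$, let $\varepsilon$ be a uniformly chosen cyclic shift of $\mathbf g$ with a random sign. Otherwise let it be zero. The covariance is circulant, with non-zero eigenvalues $png_\nu^2\le\sigma^2$. By (3.2), $2w^*\ge g(0)$.

*Upper bound.* For fixed $c>0$, put $\lambda_\nu=(1-|\nu/(cW)|^{2\beta})_+$ and

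$$A_cy(x)=\sum_\nu\lambda_\nu\hat y_\nu e^{2\pi\mathrm i\nu x},\qquad B_c=m-A_c\mathbf m,\qquad Z_c=A_c\varepsilon.$$

Then $m-A_cY=B_c-Z_c$. All estimates below are uniform over $\mathcal M$ and $\mathcal P$.

Write $B_c=B_c'+B_c''$, where $B_c'$ has coefficients $(1-\lambda_\nu)m_\nu$ for $|\nu|\le U$ and no others. The remainder consists of the tail of $m$ and its aliases, so

$$\|B_c''\|\le2\sum_{|\nu|>U}|m_\nu|=O(U^{1/2-\beta})=o(\rho).$$

By the Cauchy–Schwarz inequality,

$$\|B_c\|\le L\Big\{\sum_{\nu\ne0}(1-\lambda_\nu)^2|\nu|^{-2\beta}\Big\}^{1/2}+o(\rho)=\{c^{1/2-\beta}\gamma_1+o(1)\}\rho. \tag{5.1}$$

Since $E|\hat\varepsilon_\nu|^2\le\sigma^2/n$, Minkowski's inequality gives

$$(E\|Z_c\|^2)^{1/2}\le\sigma n^{-1/2}\sum\lambda_\nu=\alpha^{1/2}\{c\gamma_2+o(1)\}\rho. \tag{5.2}$$

Next we show that, for fixed $c,d>0$,

$$E\|B_cZ_d\|=o(\rho^2). \tag{5.3}$$

For $B_c''Z_d$ this follows from (5.2). Since $(1-\lambda_\nu)^2\le|\nu/(cW)|^{2\beta}$, the squared coefficients of $B_c'$ sum to $O(W^{-2\beta})=O(\rho^2/W)$. The product $B_c'Z_d$ has $O(U)$ non-zero Fourier coefficients. Each is a linear form in $\varepsilon$, and by (2.3) and Parseval's identity it has second moment $O(\delta^2\rho^2/W)$. Hence

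$$E\|B_c'Z_d\|=O(U\delta\rho W^{-1/2})=O(\rho^2W^{-1/4}),$$

which proves (5.3).

By (5.1), we can fix a large $b$ such that, for large $n$,

$$\|B_1\|\le(\gamma_1+\eta)\rho,\qquad\|B_b\|\le\eta\rho.$$

Consider the conditions

$$\|Z_1\|\le(\gamma_2+\eta)\rho,\qquad\|Z_a\|\le\eta\rho,\qquad\|B_cZ_d\|\le\eta^2\rho^2\quad(c,d\in\{a,1,b\}). \tag{5.4}$$

By (5.2) and (5.3), they fail with probability at most

$$\alpha\gamma_2^2(\gamma_2+\eta)^{-2}+\alpha a^2\gamma_2^2\eta^{-2}+o(1).$$

For a small fixed $a>0$, this is eventually below $\alpha$.

Call $m\in\mathcal M$ *accepted* at $y$ if (5.4) holds with $\varepsilon=y-\mathbf m$. Let $I_x(y)$ be the smallest closed interval containing $m(x)$ for all accepted $m$, or a single point if none is accepted. This band has level $1-\alpha$.

It remains to bound its width. Fix $x$. By the last condition in (5.4), an accepted function has either *small bias* at $x$, meaning that all three $|B_c(x)|\le\eta\rho$, or *small noise* at $x$, meaning that all three $|Z_c(x)|\le\eta\rho$. For two accepted functions $m$ and $\tilde m$, and each $c$,

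$$m-\tilde m=B_c-Z_c-\tilde B_c+\tilde Z_c.$$

If both have small bias, $c=a$ gives $|m(x)-\tilde m(x)|\le4\eta\rho$. If both have small noise, $c=b$ gives the same bound. In the remaining case, $c=1$ gives the bound $(\gamma_1+\gamma_2+4\eta)\rho$. Thus $2w^*\le(\gamma_1+\gamma_2+4\eta)\rho$ for large $n$. Let $\eta\downarrow0$. ∎

## 6. Disjoint neighbourhoods and consistency

Let the design be arbitrary in a metric space $(\mathcal X,d)$, and let $\mathcal M$ be the functions with Lipschitz constant at most $L$. The band is to cover $m$ on all of $\mathcal X$. Let the moment conditions be (2.2), with $\psi(z)/z^2$ positive and non-decreasing for $z>0$. Define

$$N(z,r)=\sum_{d(x_i,z)<r}\sigma_i^{-2},\qquad H(r)=\sup\sum_j\frac1{\psi\{Lr\,N(z_j,r)^{1/2}\}}.$$

The supremum is over finite sets $\{z_j\}$ with mutual distances at least $2r$, and $1/0=\infty$. The function $H$ is non-increasing. Put $r^*=\inf\{r:H(r)\le\alpha\}$.

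**Theorem 4**

*Under these assumptions, $Lr^*/2\le w^*\le w^L\le4Lr^*$.*

*Proof.* Let $r>r^*$. The terms in $H(r)$ are bounded away from zero, so the $2r$-separated sets have bounded size. Take a maximal one. As in section 5 of Bjerve, Doksum & Yandell, we average over disjoint neighbourhoods.

For each $x$ choose $z_j$ with $d(x,z_j)<2r$. Average the responses with $d(x_i,z_j)<r$, using weights $\sigma_i^{-2}$. The bias is at most $3Lr$. By Markov's inequality, the random error of this average exceeds $Lr$ with probability at most $1/\psi\{LrN(z_j,r)^{1/2}\}$. These probabilities sum to at most $\alpha$, so $w^L\le4Lr$.

Let $0<r<r^*$, and take a separated set whose sum exceeds $\alpha$. Write $b_j=LrN(z_j,r)^{1/2}$, and choose $0\le p_j\le1/\psi(b_j)$ with $\alpha<\sum p_j\le1$. The functions

$$g_j=L\{r-d(\cdot,z_j)\}_+$$

lie in $\mathcal M$ and have norm $Lr$. The vectors $(g_j(x_i)/\sigma_i)_{i\le n}$ are orthogonal, with lengths at most $b_j$.

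Let $\varepsilon$ equal each of $\pm\mathbf g_j$ with probability $p_j/2$, and zero otherwise. For a unit vector $u$ we can write $\sum_iu_ig_j(x_i)/\sigma_i=c_jb_j$ with $\sum c_j^2\le1$. Then

$$\sum_jp_j\psi(c_jb_j)\le\sum_jp_jc_j^2\psi(b_j)\le1.$$

Thus (2.2) holds, and (3.2) gives $2w^*\ge Lr$. ∎

It follows that, along any sequence of designs, $w^*\to0$ at every level if and only if $H(r)\to0$ for every $r>0$. For uncorrelated errors with variances at most $\sigma_i^2$, the condition is

$$\sup\sum_j\frac1{N(z_j,r)}\to0\qquad\text{for every }r>0.$$

For $x_i=i/n$ in $[0,1]$, with $\sigma_i=\sigma$, $L$ and $\alpha$ fixed, the separated sets have up to order $1/r$ points, and $N(z,r)$ is of order $nr$ when $2/n\le r\le 1$. Theorem 4 then gives Table 1.

Table 1. *Order of the minimax width for Lipschitz functions under (2.2)*

| $\psi(z)$ | $z^2$ | $\lvert z\rvert^p,\ p\ge2$ | $\exp(z^2)-1$ |
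|---|---|---|---|
| Width | $n^{-1/4}$ | $n^{-p/(3p+2)}$ | $(\log n/n)^{1/3}$ |

## 7. The role of independence

The laws in our lower bounds have been degenerate. The order $n^{-1/4}$ does not depend on this feature: it persists for bounded, pairwise independent responses. For linear bands it persists even under mutual independence.

**Proposition**

*Let $x_i=i/n$, $L=1$ and $\alpha<1/4$, and let $n$ be large. A band on $[0,1]$ of constant half-width $w$ has $w\ge n^{-1/4}/4$ in each of the following cases.*

*(a) It has level $1-\alpha$ for all pairwise independent responses $Y_i\in\{-1,1\}$ with a Lipschitz regression function.*

*(b) It is linear, and has level $1-\alpha$ for all Lipschitz $m$ and all independent errors with mean zero and variance at most one.*

*Proof.* Let $r=n^{-1/4}/2$ and suppose that $2w<r$. Put $J=\lfloor1/(2r)\rfloor$, $z_j=(2j-1)r$ and $g_j(x)=(r-|x-z_j|)_+$. Uniformly in $j\le J$,

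$$\sum_ig_j(x_i)\sim nr^2,\qquad|\mathbf g_j|^2\sim2nr^3/3,\qquad c_j^2:=|\mathbf g_j|^2/J\to1/12.$$

Let $D_j=\{i:g_j(x_i)>0\}$.

(a) Let $\Pi_j$ be the orthogonal projection on the vectors supported by $D_j$ and orthogonal to $\mathbf g_j$. With probability $1/2$, let $\xi$ be uniform on the vectors $\pm\mathbf g_j$. Otherwise let $\xi=\sum c_j\Pi_js$, where $s$ is a vector of independent fair signs. Then $E\xi=0$, and

$$E\xi\xi'=\tfrac12\sum_j(\mathbf g_j\mathbf g_j'/J+c_j^2\Pi_j)$$

is diagonal. The coordinates of $\Pi_js$ are bounded by $1+r\sum_ig_j(x_i)/|\mathbf g_j|^2\to5/2$. Hence $|\xi_i|\le1$ for large $n$.

Given $\xi$, let the $Y_i$ be independent signs with means $\xi_i$. Unconditionally they are uncorrelated fair signs, so they are pairwise independent with $m=0$. Given $\xi=\pm\mathbf g_j$, the band covers $\pm g_j$, and therefore misses zero, with probability at least $1-\alpha$. Thus $(1-\alpha)/2\le\alpha$, a contradiction.

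(b) Let $a_j=(a_{ji})$ be the weights at $z_j$. Zero errors give $a_j\cdot\mathbf g_j\ge r/2$. Hence

$$\sum_j\sum_{i\in D_j}a_{ji}^2/r^2\ge\sum_j\frac1{4|\mathbf g_j|^2}\to3.$$

We can therefore choose $0\le p_i\le a_{ji}^2/r^2$, $i\in D_j$, with total $1/2$. Independently, let $\varepsilon_i$ equal each of $\pm r/a_{ji}$ with probability $p_i/2$, and zero otherwise. Set the remaining errors to zero. The variances are at most one. With probability at least $1/4$ exactly one error is non-zero, and then the band misses $m=0$. This contradicts $\alpha<1/4$. ∎

Under mutual independence a non-linear band does better. Split each neighbourhood into a sufficiently large multiple of $\log n$ groups, and take the median of the group means. Chebyshev's inequality for each group, followed by Hoeffding's inequality, gives the familiar order $(\log n/n)^{1/3}$. By (b), Theorem 1 is therefore false for the class of independent errors with bounded variance. To improve on the order obtained by Bjerve, Doksum & Yandell, one must both abandon linear smoothers and use more than pairwise independence.

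## 8. Choice of the amount of smoothing

Bjerve, Doksum & Yandell asked for a data-based choice of neighbourhood size. Under (2.1), the general question of how much to smooth has an answer that is optimal up to a constant. Let $\mathcal M_1\subset\mathcal M_2\subset\cdots$ be symmetric convex classes, for instance balls of growing radius for a roughness penalty. Call a sequence $w_1\le w_2\le\cdots$ of finite numbers *attainable* if some non-randomized estimate $\tilde m$ satisfies

$$P(\|\tilde m-m\|\le w_j)\ge1-\alpha\qquad\text{for all }j,\ m\in\mathcal M_j,\ P\in\mathcal P.$$

Here an estimate may be any family of estimates of the $\ell_t(m)$.

Given $\varphi\in\bar\Phi$, let $\hat\jmath$ be the least $j$ for which some $g\in\mathcal M_j$ has $\varphi(Y-\mathbf g)<1/\alpha$, and let $\hat g$ be such a function. If there is none, put $\hat\jmath=1$ and $\hat g=0$. This is a discrepancy rule, related to the method of Lepskii (1990).

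**Theorem 5**

*Let the errors satisfy (2.1), and let $(w_j)$ be attainable. Then there is a $\varphi\in\bar\Phi$ for which $\hat g$ attains $(4w_j)$. There are also linear smoothers $\hat m_1,\hat m_2,\dots$ such that $\hat m_{\hat\jmath}$ attains $(6w_j)$.*

*Proof.* Let

$$S=\bigcup_j\{\mathbf m:m\in\mathcal M_j,\ \|m\|>2w_j\}.$$

At a point of the $j$th set, accuracy under zero errors gives $\|\tilde m\|>w_j\ge w_1$. Since $0\in\mathcal M_1$, (3.2) holds for $S$. Take $\varphi$ from Lemma 1. Then, for all $j$ at once,

$$m\in\mathcal M_j,\quad\varphi(\mathbf m)<1/\alpha\quad\Longrightarrow\quad\|m\|\le2w_j. \tag{8.1}$$

Suppose that $m\in\mathcal M_j$ and that the event in (2.4) occurs. Then $\hat\jmath\le j$, and (8.1) applies to $(\hat g-m)/2$. Thus $\|\hat g-m\|\le4w_j$.

Let $\hat m_j$ be the smoother given by Lemma 2 and (8.1). Since $\varphi(Y-\hat{\mathbf g})<1/\alpha$, that lemma gives $\|\hat m_{\hat\jmath}-\hat g\|\le2w_{\hat\jmath}\le2w_j$. ∎

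Whatever price must be paid for not knowing the smoothness, this rule pays at most six times as much. The statement concerns the accuracy of the estimate. It does not assert that $w_{\hat\jmath}$ is a valid half-width.

## 9. A numerical comparison

Bjerve, Doksum & Yandell illustrate their bands with $n=100$, $k=20$, $\sigma=10$ and $\alpha=0.1$. For their finite sample band for the expected moving average, which assumes independence, they report the width 89.6.

For these values $\Lambda=2.16$. By (4.2), the same moving average with width 68.4 has level 0.90 simultaneously over all 81 windows, for every error law with mean zero and covariance at most $100I$. No band valid for all these laws, linear or not, has width below 37.7.
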